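\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\He}{He}
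\DeclareMathOperator{\sib}{sib}

\title{Convergence bounds for tensor recovery\\ under a randomly shifted Gaussian measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a square integrable tree tensor network of order $M$ from independent samples.
The local theory of this problem asks for an incoherent target, a good initial guess and the exact rank.
We prove that a small additive error can be reached without any of these if the sample points are Gaussian and their mean is a known random vector, independent of the target, with i.i.d.\ Gaussian entries of variance $\sigma^2\le1$.
For a given balanced tree, ranks at most $r$ and data of unit second moment, a fixed sequence of truncated singular value decompositions finds the best polynomial approximation of total degree $k$ up to an error $\varepsilon$, with probability $1-\varepsilon$.
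It uses $M\,(rk\log M/(\sigma\varepsilon))^{O(k)}$ samples, and its work obeys the same bound with $M^3$ as the leading factor.
For fixed $r,k,\sigma,\varepsilon$ the sample size is optimal in $M$ up to logarithms.
For algorithms that only estimate inner products with the target, a cost of order $M^k$ is unavoidable without the shift, and with the shift the exponents of $M$ and $1/\varepsilon$ cannot both be $o(k)$.
The main tool is a quantitative Jacobian criterion whose constants do not depend on the number of variables.
\end{abstract}

\noindent\textbf{\emph{AMS subject classifications.}} 15A69 $\cdot$ 41A63 $\cdot$ 62J02 $\cdot$ 68Q25 $\cdot$ 68Q32

\section{Introduction}

The subject of this paper is the recovery of a function of many variables from its values at random points, under the prior assumption that it has low tensor rank.
A tree tensor network of order $M$ with bounded ranks and mode sizes has $O(M)$ parameters.
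One would like to find it from about as many samples, and in polynomial time.

The theory of nonlinear least squares~\cite{EST,ACD} bounds the sample size by the \emph{variation function} of the model class, a generalized inverse Christoffel function.
Trunschke~\cite{Tru21} showed that this function is as large for tensor networks as for their ambient space.
He obtained better bounds near regular points of the class (see also~\cite{Tru22}) and isolated three preconditions for their use.
The tangent space at the best approximation must have a small variation function, which is a form of incoherence.
An initial guess near the best approximation must be available.
Finally, the rank must not be overestimated.
Since these conditions can rarely be checked, he proposed to design algorithms that do not rely on them.
He gave two such algorithms and left their convergence open.

Any such program meets a computational obstacle.
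The rank-one functions $\prod_{j\in S}x_j$ with $\abs{S}=k$ are orthonormal for the standard Gaussian measure, so a method that correlates the data with test functions essentially has to try all $\binom Mk$ sets $S$.
We show that this obstacle requires an alignment between the target and the sampling measure.
For \emph{every} tensor network, a single random shift of the measure removes it with high probability.
After the shift, the result of a full polynomial regression of degree $k$, a problem with $\binom{M+k}{k}$ unknowns, can be computed to any fixed accuracy from $M(\log M)^{O(k)}$ samples in time $M^3(\log M)^{O(k)}$.
Here the measure is Gaussian, the tree is balanced, and the ranks, the degree and the size of the shift are fixed.
None of the three preconditions is assumed.

\paragraph{Setting.}
Let $M\ge2$ and let $T$ be a binary dimension tree with $L$ levels.
Its root is $[M]=\{1,\dots,M\}$, its leaves are the singletons, and every other node, like the root, is the disjoint union of its two children.
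Each index lies in at most $L$ nodes, and $2M\le2^L$.
A balanced tree has $L=\lceil\log_2M\rceil+1$.
For $\sigma\in(0,1]$ let
\[
  c\sim\mathcal N(0,\sigma^2I_M),\qquad \rho_c:=\mathcal N(c,I_M),\qquad \rho:=\E\rho_c=\mathcal N(0,(1+\sigma^2)I_M).
\]
The model class $\cM_r$ consists of all $f\in L^2(\rho)$ that can be written, for every $\alpha\in T$, as
\[
  f(x)=\sum_{i=1}^r f_i(x_\alpha)\,g_i(x_{\bar\alpha}),\qquad \bar\alpha:=[M]\setminus\alpha,
\]
with square integrable factors.

The target $u\in L^2(\rho)$ is fixed first.
Then the \emph{centre} $c$ is drawn once and revealed.
Given $c$, we observe independent pairs $(x^i,t^i)$ with $x^i\sim\rho_c$.
The law of $t^i$ depends only on $x^i$ and has mean $u(x^i)$, so both noiseless and noisy data are allowed.
We normalize by $\E(t^i)^2\le1$, where the expectation includes $c$.
In particular $\norm{u}_\rho\le1$.
The benchmark is $\Pi_ku$, the $L^2(\rho_c)$-orthogonal projection of $u$ onto the polynomials of total degree at most $k$.

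\begin{example}\label{ex:tt}
A tensor train of rank $r$ has rank at most $r^2$ with respect to any interval of indices, because at most two bonds leave the interval.
It therefore belongs to $\cM_{r^2}$ for the balanced tree of intervals.
\end{example}

\begin{example}
The reproducing kernels of the space of polynomials of degree at most $k$ lie in $\cM_{k+1}$, as one sees by sorting their Hermite terms by the degree in $x_\alpha$.
The polynomials of degree at most $k$ in $\cM_{k+1}$ thus have the same variation function as the whole space, and its integral is $\binom{M+k}k$.
The worst-case bounds of~\cite{EST,Tru21} for this class are at least of this size, for every centre and every weight function.
\end{example}

\paragraph{Structure.}
Section~\ref{sec:bounds} states the recovery theorem, its consequences and the lower bounds.
Section~\ref{sec:restriction} proves that, at a random point, a polynomial map is controlled by its restriction to the span of its gradients.
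Section~\ref{sec:algorithm} applies this twice at every node of the tree to obtain the algorithm and its analysis.
Section~\ref{sec:discussion} discusses earlier work and limitations.
Two proofs are deferred to the appendices.

\paragraph{Notation.}
The letter $C$ denotes absolute constants that may change from line to line.
We write $\abs{\cdot}$ for Euclidean and Frobenius norms, $\abs{\cdot}_\op$ for the spectral norm, $P_X$ for the orthogonal projector onto $X$, and $V\ominus U$ for the orthogonal complement of $U$ in $V$.

Polynomials $p=\sum_\nu p_\nu z^\nu$ with scalar, vector or matrix coefficients carry the Fischer norm $\norm{p}^2:=\sum_\nu\nu!\,\abs{p_\nu}^2$.
We write $p^{\le k}$ for the part of degree at most $k$.
With the monic Hermite polynomials $\He_\nu$, the map $p\mapsto p^\sharp:=\sum_\nu p_\nu\He_\nu$ is an isometry into $L^2(\rho_0)$.
It commutes with orthogonal changes of variables and is multiplicative on polynomials in disjoint sets of variables~\cite[Chapter~3]{Janson}.

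For a subspace $X$ of Euclidean space let $p|_X(z):=p(P_Xz)$.
Let $\cP(X)$ be the space of polynomials of degree at most $k$ with $p=p|_X$.
In orthonormal coordinates adapted to $X$, restriction deletes monomials, so it is an orthogonal projection.
We abbreviate $\cP_\alpha:=\cP(\R^\alpha)$ and let $\cP^\circ_\alpha$ be its subspace with vanishing constant term.
A vector $a$ is identified with the linear form $a\cdot z$.
If $V$ and $V'$ are spaces of polynomials in disjoint sets of variables, then
\[
  p[V,V']:=\big(\inner{p,\varphi\varphi'}\big)_{\varphi,\varphi'},
\]
where $\varphi$ and $\varphi'$ run through orthonormal bases of $V$ and $V'$.

\section{Convergence bounds}\label{sec:bounds}

The following theorem is the main result.
It is proved in Section~\ref{sec:algorithm}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $r,k\ge1$, $\sigma\in(0,1]$ and $\varepsilon\in(0,\frac12]$, and put
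\[
  \Lambda:=\frac{rkL}{\sigma\varepsilon}.
\]
In the setting above, assume that $\norm{u-u_0}_\rho\le\Lambda^{-Ck}$ for some $u_0\in\cM_r$.
Then Algorithm~\ref{alg} uses at most $M\Lambda^{Ck}$ samples and $M^3\Lambda^{Ck}$ arithmetic operations and returns a polynomial $v\in\cM_{rk+1}$, in tree tensor format, such that
\[
  \Prob\big[\norm{\Pi_ku-v}_{\rho_c}\le\varepsilon\big]\ge1-\varepsilon .
\]
The probability refers to the centre and the sample.
Singular value decompositions are counted at their usual cubic cost.
\end{theorem}

Every $u\in\cM_r$ satisfies the hypothesis.
Nothing is assumed about its smoothness, its singular values or its singular functions, and $r$ is only an upper bound for its ranks.
Regularity is needed only to make $\Pi_ku$ close to $u$.

\begin{corollary}\label{cor:regular}
Let $u\in\cM_r$ and assume one of the following.
\begin{enumerate}
\item $\norm{\nabla u}_\rho\le1$, and $k=\lceil\varepsilon^{-3}\rceil$.
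\item For some $a>0$ and all $j$, the $L^2(\rho)$-distance from $u$ to the polynomials of degree at most $j$ is at most $e^{-aj}$, and $k=\lceil\frac{3}{2a}\log\frac1\varepsilon\rceil$.
\end{enumerate}
Then the output in Theorem~\ref{thm:main} satisfies $\norm{u-v}_{\rho_c}\le2\varepsilon$ with probability at least $1-2\varepsilon$.
\end{corollary}
\begin{proof}
In the first case the Hermite expansion gives $\norm{u-\Pi_ku}_{\rho_c}^2\le\norm{\nabla u}_{\rho_c}^2/(k+1)$.
In the second case we use $\norm{u-\Pi_ku}_{\rho_c}\le\norm{u-f}_{\rho_c}$, where $f$ is the best approximation of degree $k$ in $L^2(\rho)$.
Since $\E\rho_c=\rho$, both cases give $\E\norm{u-\Pi_ku}_{\rho_c}^2\le\varepsilon^3$.
Markov's inequality finishes the proof.
\end{proof}

For a balanced tree or a tensor train, and for fixed $r$, $\sigma$ and $\varepsilon$, the sample size in the corollary is $M$ times a power of $\log M$.
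Because ranks are invariant under coordinatewise substitutions, the result also covers some non-Gaussian measures.

\begin{example}\label{ex:uniform}
The coordinatewise map $x_j\mapsto\operatorname{erf}(x_j/\sqrt2)$ is a $1$-Lipschitz bijection onto $(-1,1)^M$.
It sends $\rho_0$ to the uniform measure, and $\rho_c$ to a product measure whose $j$th marginal is within $\abs{c_j}$ of uniform in total variation.
For this perturbed measure, Corollary~\ref{cor:regular} recovers every $1$-Lipschitz function $[-1,1]^M\to[-1,1]$ with ranks at most $r$ from its values at the sample points.
\end{example}

We now examine which features of Theorem~\ref{thm:main} are necessary.
Two of our three lower bounds concern the following class of methods, known as correlational statistical query algorithms.

\begin{definition}
A \emph{correlation algorithm} with $q$ queries and tolerance $\tau$ knows $c$ and chooses, adaptively and possibly at random, $q$ functions $\varphi$ with $\norm{\varphi}_{\rho_c}\le1$.
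For each of them it receives a number within $\tau$ of $\inner{u,\varphi}_{\rho_c}$.
It has \emph{accuracy} $\varepsilon$ on a class if the following holds for every $u$ in the class: with probability at least $\frac12$ over $c$ and its own randomness, all admissible answers lead to an output within $\varepsilon$ of $u$ in $L^2(\rho_c)$.
\end{definition}

The tolerance $\tau$ plays the role of $n^{-1/2}$ for $n$ samples.
Algorithm~\ref{alg} likewise uses the data only to estimate inner products with $u$.
Let $\cM_{r,k}$ be the set of polynomials $u\in\cM_r$ of degree at most $k$ with $\norm{u}_\rho\le1$.

\begin{theorem}\label{thm:lower}
Let $\sigma\in[0,1]$ and $1\le k\le M$.
\begin{enumerate}
\item For every estimator that uses at most $M/2$ noiseless samples there is $u\in\cM_{2,1}$ on which its error is at least $\frac12$ with probability at least $\frac14$.
\item If $\sigma=0$, then a correlation algorithm with accuracy $\frac12$ on $\cM_{1,k}$ has $q\tau^{-2}\ge\frac12\binom Mk-1$.
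\item Let $\varepsilon\le3^{-k}/100$, let $M\ge32k\varepsilon^{-5}$ be a power of two and let $T$ be the complete binary tree.
Then a correlation algorithm with accuracy $\varepsilon$ on $\cM_{k+1,k}$ has $q\tau^{-2}\ge\frac14\varepsilon^{-2k}$.
\end{enumerate}
\hfill{\upshape\footnotesize Proof in Appendix~\ref{app:lower}.}
\end{theorem}

Thus the factor $M$ in the sample size is necessary, and a correlation algorithm cannot dispense with the shift.
By the third part, a bound $q\tau^{-2}\le C(r,k,\sigma)M^a\varepsilon^{-a'}$ forces $5a+a'\ge2k$.
In this model the factor $\varepsilon^{-O(k)}$ is the price of an exponent of $M$ that does not depend on $k$.

\section{Restriction to the span of the gradients}\label{sec:restriction}

Let $\Phi$ be a polynomial map whose Jacobian has locally constant rank at $c$, and let $X$ be the row space of $D\Phi(c)$.
The affine space $c+X$ meets all nearby level sets of $\Phi$.
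A linear functional that annihilates $\Phi(c+X)$ therefore annihilates the entire image of $\Phi$.
So a few directions suffice to see the whole span of $\Phi$, however many variables there are.

We need this when $X$ is known only approximately and the singular values of $D\Phi(c)$ have no gap.
The implicit function theorem then gives no useful bound.
Instead we replace the projector onto $X$ by a bounded rational function and use that such functions vary slowly near most points.

\begin{definition}
Let $c\sim\mathcal N(0,\sigma^2I_m)$.
A Borel set $\cE\subseteq\R^m$ is \emph{$(\delta,D)$-small} if
\[
  \E[\omega(c)\one_\cE(c)]\le\delta\,\E\omega(c)
\]
for every nonnegative polynomial $\omega$ of degree at most $D$.
\end{definition}

The choice $\omega=1$ gives $\Prob[c\in\cE]\le\delta$.
The other weights will allow us to avoid a union bound over the nodes of the tree.

\begin{proposition}\label{prop:bernstein}
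Let $f$ be a map from $\R^m$ to a Euclidean space with $\abs{f}\le1$.
Assume that there is a strictly positive polynomial $\psi$ such that $\psi$ and $\psi f$ are polynomials of degree at most $D$, where $D\ge1$.
For every $\delta\in(0,1)$ there is a $(\delta,D)$-small set $\cE$ such that, for $c\notin\cE$, the homogeneous terms of the Taylor series $f(c+z)=\sum_jf_j(z)$ satisfy
\[
  \norm{f_j}\le\Big(\frac{CjD^3}{\sigma\delta}\Big)^j\qquad\text{for all }j\ge1 .
\]
\hfill{\upshape\footnotesize Proof in Appendix~\ref{app:bernstein}.}
\end{proposition}

We also need three rules for the Fischer norm.

\begin{lemma}\label{lem:fischer}
Let $\varphi$ be a scalar homogeneous polynomial of degree $j$.
Let $f$ and $g$ be homogeneous of degrees $i$ and $l$, with matrix and vector coefficients, respectively.
Then
\[
  \norm{\nabla\varphi}^2=j\norm{\varphi}^2,\qquad
  \norm{\varphi-\varphi|_X}\le\norm{P_{X^\perp}\nabla\varphi},\qquad
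  \norm{fg}^2\le\binom{i+l}{i}\norm f^2\norm g^2 .
\]
\end{lemma}
\begin{proof}
We have $\norm{\partial_s\varphi}^2=\sum_\nu\nu_s\,\nu!\,\varphi_\nu^2$.
Summing over all $s$ gives the first claim.
In coordinates adapted to $X$, summing over the coordinates of $X^\perp$ gives the second.
For the third, let $\abs\nu=i+l$ and let $\mu\le\nu$ run through the multi-indices with $\abs\mu=i$.
The Cauchy--Schwarz inequality yields
\[
  \nu!\,\Big|\sum_\mu f_\mu g_{\nu-\mu}\Big|^2\le\sum_\mu\binom\nu\mu\cdot\sum_\mu\mu!\,\abs{f_\mu}^2(\nu-\mu)!\,\abs{g_{\nu-\mu}}^2 .
\]
The first sum on the right equals $\binom{i+l}i$, and it remains to sum over $\nu$.
\end{proof}

\begin{theorem}[Quantitative Jacobian criterion]\label{thm:jacobian}
Let $k,K,R,\ell\ge1$ be integers and $\delta\in(0,1)$.
Let $\Phi$ be a polynomial map of degree at most $K$ from $\R^m$ to a Euclidean space, and assume that its values span a space of dimension at most $R$.
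There is a $(\delta,2K)$-small set $\cE$ such that the following holds for all $c\notin\cE$.

Let $\Phi_c$ be the Taylor polynomial of degree $k$ of $z\mapsto\Phi(c+z)$.
Then, for every orthogonal projector $Q$ on the target space and every subspace $X\subseteq\R^m$ with $\kappa:=\abs{D\Phi(c)P_{X^\perp}}\le1$,
\[
  \norm{Q\Phi_c}\le\Gamma\big(\norm{Q\Phi_c|_X}+\kappa+2^{-\ell}\big),\qquad
  \Gamma:=\Big(\frac{CkKR\ell}{\sigma\delta}\Big)^{4k}.
\]
\end{theorem}

The constant $\Gamma$ depends neither on $m$ nor on the size of $\Phi$, and $K$ does not appear in its exponent.
The set $\cE$ is the same for all $X$ and $Q$, so these may depend on $c$ and on the data.

\begin{proof}
Embed the span of the values of $\Phi$ isometrically into $\R^R$, and let $J(x)\in\R^{R\times m}$ be the Jacobian in these coordinates.
For $\lambda>0$ define
\[
  A:=\lambda^2I+JJ^\top,\qquad S:=J^\top A^{-1}J,\qquad N:=\lambda J^\top A^{-1}.
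\]
The singular value decomposition of $J$ shows that $\abs S^2+\abs N^2\le R$ and $\abs N_\op\le\frac12$ everywhere.
By Cramer's rule, Proposition~\ref{prop:bernstein} applies to $R^{-1/2}(S,N)$ with $\psi=\det A$ and $D=2KR$.
We apply it with $\delta/(\ell+1)$ in place of $\delta$ for each $\lambda=\sqrt k\,2^{-l}$, $l=0,\dots,\ell$, and let $\cE$ be the union of the exceptional sets.
Then $\cE$ is $(\delta,2K)$-small.
For $c\notin\cE$ and each of these $\lambda$, the Taylor terms at $c$ satisfy
\[
  \norm{S_i},\ \norm{N_i}\le\Theta^i\quad(1\le i\le k),\qquad\text{where}\quad
  \Theta:=\frac{Ck\sqrt R\,(KR)^3\ell}{\sigma\delta}\ge1 .
\]

Given $X$, choose $\lambda$ from the list such that $\sqrt k\,\kappa\le\lambda\le2\sqrt k\,(\kappa+2^{-\ell})$.
Since $S=J^\top N^\top/\lambda$, we have
\begin{equation}\label{eq:S0}
  \abs{P_{X^\perp}S_0}_\op\le\frac{\kappa}{2\lambda}\le\frac1{2\sqrt k}.
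\end{equation}
Let $\varphi$ be the inner product of $\Phi$ with a unit vector, and write $\varphi(c+z)=\sum_j\varphi_j(z)$.
Then $\nabla\varphi=J^\top a$ for some $a\in\R^R$ with $\abs a\le1$.
The identity $J^\top=J^\top A^{-1}A=\lambda N+SJ^\top$ gives $\nabla\varphi=\lambda Na+S\nabla\varphi$.
Comparing the terms of degree $j-1$, we find
\[
  \nabla\varphi_j=\lambda N_{j-1}a+S_0\nabla\varphi_j+\sum_{i=1}^{j-1}S_i\nabla\varphi_{j-i}\qquad(1\le j\le k).
\]
We multiply by $P_{X^\perp}$ and use \eqref{eq:S0}, Lemma~\ref{lem:fischer} and $\binom{j-1}{i}(j-i)\le k^{2i}$ for $i\ge1$.
This gives
\[
  \norm{\varphi_j}\le\norm{\varphi_j|_X}+\lambda\Theta^{j-1}+\tfrac12\norm{\varphi_j}+\sum_{i=1}^{j-1}(k\Theta)^i\norm{\varphi_{j-i}} .
\]
Put $\tau:=\norm{\sum_{j\le k}\varphi_j|_X}+\lambda$.
We claim that $\norm{\varphi_j}\le(6k\Theta)^j\tau$ for $j\le k$.
This is clear for $j=0$.
If it holds below $j$, then the last display gives
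\[
  \norm{\varphi_j}\le2\Theta^{j-1}\tau+2(6k\Theta)^j\tau\sum_{i\ge1}6^{-i}\le\big(\tfrac13+\tfrac25\big)(6k\Theta)^j\tau ,
\]
which proves the claim.
Hence $\norm{\sum_{j\le k}\varphi_j}\le2(6k\Theta)^k\tau$.

Finally, let the unit vector run through an orthonormal basis of the span of the values of $Q\Phi$.
This basis has at most $R$ elements, so Minkowski's inequality yields
$\norm{Q\Phi_c}\le2(6k\Theta)^k(\norm{Q\Phi_c|_X}+\sqrt R\,\lambda)$.
The theorem follows because $4\sqrt{kR}\,(6k\Theta)^k\le\Gamma$.
\end{proof}

\section{An algorithm without an initial guess}\label{sec:algorithm}

For $f\in L^2(\rho_c)$ define the polynomial
\[
  \hat f(z):=\sum_{\abs\nu\le2k}\E_y\big[f(c+y)\He_\nu(y)\big]\frac{z^\nu}{\nu!},\qquad y\sim\rho_0 .
\]
Then $\norm{\hat f}=\norm{\Pi_{2k}f}_{\rho_c}$, and $\inner{\hat f,p}=\E_y[f(c+y)p^\sharp(y)]$ whenever $\deg p\le2k$.
If $f$ is a polynomial, Gaussian integration by parts shows that $\hat f$ is the Taylor polynomial of degree $2k$, at $c$, of $x\mapsto\E_yf(x+y)$.
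The data thus give noisy access to a Taylor expansion at a random point, which is the situation of Theorem~\ref{thm:jacobian}.

\subsection{Construction of the test spaces}

To find the functions of $x_\alpha$ that occur in $u$, we have to test $u$ against functions of $x_{\bar\alpha}$.
The difficulty is to find a small test space that misses nothing.
We build it in two steps.
The mixed Hessian supplies a test space that is good enough to find all relevant \emph{linear} forms at a node.
Polynomials in these linear forms then supply test spaces that are good enough for everything else.

Let $C_1$ be a large absolute constant, to be fixed in Section~\ref{sec:proof}, and put
\[
  \eta:=\Lambda^{-C_1k},\qquad b:=9^k\eta^{-2},\qquad d:=(rL+1)^k,\qquad n_0:=\lceil Md\,b^2\eta^{-2}\rceil .
\]
Let $\tilde t^i$ be the value $t^i$ clipped to $[-b,b]$.
For a batch of $n_0$ samples define
\[
  \est(p):=\frac1{n_0}\sum_i\tilde t^i\,p^\sharp(x^i-c),\qquad
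  \est[V,V']:=\big(\est(\varphi\varphi')\big)_{\varphi,\varphi'} .
\]
The \emph{leading space} of a matrix is the span of its first $r$ left singular vectors, or the whole space if there are fewer than $r$ rows.
For $\est[V,V']$ we regard it as a subspace of $V$.
For a node $\alpha\ne[M]$, let $\sib(\alpha)$ consist of the siblings of $\alpha$ and of its ancestors.
These are at most $L-1$ nodes, and they partition $\bar\alpha$.

\begin{algo}\label{alg}
Steps 1, 2 and 4, and each level of the tree in Step 3, use a fresh batch.
\begin{enumerate}
\item \emph{Hessian.}
Let $\tilde H$ be the symmetric $M\times M$ matrix with zero diagonal whose block $\tilde H_{\beta,\beta'}$, for each pair of siblings, is the rank-$r$ truncation of $\est[\R^\beta,\R^{\beta'}]$.
For $\beta\ne[M]$ let $X_\beta\subseteq\R^{\bar\beta}$ be the leading space of $\tilde H_{\bar\beta,\beta}$.
\item \emph{Linear forms.}
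For $\beta\ne[M]$ let $W_\beta\subseteq\R^\beta$ be the leading space of $\est[\R^\beta,\cP(X_\beta)]$.
For $\alpha\ne[M]$ put $Y_\alpha:=\bigoplus_{\beta\in\sib(\alpha)}W_\beta\subseteq\R^{\bar\alpha}$.
\item \emph{Sweep.}
For the leaves put $U^j_{\{i\}}:=\operatorname{span}\{z_i^j\}$, $0\le j\le k$.
Proceed level by level towards the root.
For a node $\alpha$ with children $\beta,\beta'$ put
\[
  V_\alpha^j:=\bigoplus_{i=0}^jU_\beta^i\otimes U_{\beta'}^{j-i}\qquad(0\le j\le k).
\]
If $\alpha\ne[M]$, let $U^0_\alpha$ be the constants, and for $j\ge1$ let $U_\alpha^j$ be the leading space of $\est[V_\alpha^j,\cP(Y_\alpha)]$.
Write $U_\alpha:=\bigoplus_jU_\alpha^j$ and $V_\alpha:=\bigoplus_jV_\alpha^j$.
\item \emph{Root.}
Put $\hat v:=\sum_\varphi\est(\varphi)\varphi$, summed over an orthonormal basis of $V:=V_{[M]}$, and return $v(x):=\hat v^\sharp(x-c)$.
\end{enumerate}
\end{algo}

The spaces $U_\alpha$ are nested and have dimension at most $rk+1$, so $v$ is a tree tensor network in $\cM_{rk+1}$.
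Moreover $\dim V_\alpha\le(k+1)^2r^2$, and the test spaces $\cP(X_\beta)$ and $\cP(Y_\alpha)$ have dimension at most $d$.
The algorithm uses $(L+1)n_0\le M\Lambda^{Ck}$ samples.

The test functions are products of Hermite polynomials in at most $rL$ orthonormal linear forms, and the bases of the $V_\alpha$ are evaluated recursively.
Each sample therefore costs at most $M^2\Lambda^{Ck}$ operations.
The singular value decompositions cost at most $M^3\Lambda^{Ck}$ in total, because $\sum_{\beta\in T}\abs\beta\le LM$.
It remains to bound the error.

\subsection{Estimation errors}

We assume $\norm{u-u_0}_\rho\le\eta$, so that $\norm{u_0}_\rho\le2$.
Let $K$ be the least integer with $4^{k+1}(3/4)^K\le\eta^2$, and let $u_1$ be the $L^2(\rho)$-projection of $u_0$ onto the polynomials of degree at most $K$.
Sorting Hermite terms by their degree in $x_\alpha$ shows that $u_1\in\cM_R$ with $R:=r(K+1)$ and with polynomial factors.

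Three polynomials, all depending on $c$, enter the analysis:
\[
  p_0:=\hat u_0,\qquad p_1:=\hat u_1,\qquad w:=\hat g\quad\text{for }g(x):=\E[\tilde t^i\mid x^i=x].
\]
The estimates are unbiased for the coefficients of $w$.
For almost every $c$, all matrices $p_0[\cP_\alpha,\cP_{\bar\alpha}]$ have rank at most $r$.
The polynomial $p_1$ is the one to which Theorem~\ref{thm:jacobian} will apply.

\begin{lemma}\label{lem:bias}
We have $\E\norm{\hat u-p_1}\le2\eta$, and $\Delta:=\norm{w-p_0}+\norm{w-p_1}$ satisfies $\E\Delta\le5\eta$.
\end{lemma}
\begin{proof}
It suffices to bound the expectations of $\norm{\hat u-p_0}$, $\norm{p_0-p_1}$ and $\norm{w-\hat u}$ by $\eta$.
The first bound follows from $\E\rho_c=\rho$.

For the second, let $h_j:=\He_j/\sqrt{j!}$ and $a:=(1+\sigma^2)^{-1}\ge\frac12$.
The addition formula for Hermite polynomials in one variable reads
\[
  h_m\big(\sqrt a\,(c+y)\big)=\sum_{j=0}^m\Big[\binom mja^j(1-a)^{m-j}\Big]^{1/2}h_j(y)\,h_{m-j}(c/\sigma).
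\]
Write $u_0-u_1=\sum_{\abs\nu>K}f_\nu h_\nu(\sqrt a\,x)$ and apply this formula in each coordinate.
All resulting terms are orthogonal in $(c,y)$.
Therefore
\[
  \E\norm{p_0-p_1}^2=\sum_{\abs\nu>K}f_\nu^2\,\Prob\big[\operatorname{Bin}(\abs\nu,a)\le2k\big]
  \le\sum_{\abs\nu>K}f_\nu^2\,4^k(1-\tfrac a2)^{\abs\nu}\le\eta^2 ,
\]
where we applied Markov's inequality to $2^{-\operatorname{Bin}}$.

For the third, let $s^2:=\E[(t^i)^2\mid c]$, and let $p$ have degree at most $2k$ and norm one.
Gaussian hypercontractivity~\cite[Theorem~5.10]{Janson} gives $\norm{p^\sharp}_{L^4(\rho_0)}\le3^k$.
By the inequalities of H\"older and Chebyshev,
\[
  \abs{\inner{w-\hat u,p}}\le s\,\Prob\big[\abs{t^i}>b\mid c\big]^{1/4}\,3^k\le3^kb^{-1/2}s^{3/2}=\eta s^{3/2}.
\]
Since $\E s^2\le1$, the claim follows.
\end{proof}

The next quantities measure what the four steps lose, as seen by their own test spaces.
Let $H^0$ and $H^1$ be the Hessians of $p_0$ and $p_1$ at zero, with the diagonals set to zero.
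Define
\begin{align*}
  \kappa_\beta&:=\abs{H^1_{\beta,\bar\beta}P_{X_\beta^\perp}}, &
  s_\beta&:=\abs{p_1[\R^\beta\ominus W_\beta,\cP(X_\beta)]},\\
  s'_\alpha&:=\abs{p_1[V_\alpha\ominus U_\alpha,\cP(Y_\alpha)]}, &
  s_0&:=\norm{\hat v-P_Vp_1}.
\end{align*}
In the sums below, $\beta$ runs through all nodes except the root, and $\alpha$ through all nodes except the root and the leaves.

\begin{lemma}\label{lem:noise}
The quantity $\Xi:=\big(\sum_\beta\kappa_\beta^2+\sum_\beta s_\beta^2+\sum_\alpha(s'_\alpha)^2+s_0^2\big)^{1/2}$ satisfies $\E\Xi\le C\Lambda\eta$.
\end{lemma}
\begin{proof}
We use two elementary facts.
A monomial of degree at most $2k$ involves variables from at most $2kL$ nodes.
Hence
\begin{equation}\label{eq:count}
  \sum_\beta\abs{e[\cP^\circ_\beta,\cP_{\bar\beta}]}^2\le2kL\norm e^2\qquad\text{if }\deg e\le2k .
\end{equation}
Next, let $P$ project onto the leading space of a matrix $\tilde A$, and let $A_0$ have rank at most $r$.
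Then $\abs{(I-P)\tilde A}\le\abs{\tilde A-A_0}$, and so every matrix $A_1$ satisfies
\begin{equation}\label{eq:svd}
  \abs{(I-P)A_1}\le\abs{\tilde A-A_0}+\abs{\tilde A-A_1}.
\end{equation}

Condition on $c$.
For siblings $\beta,\beta'$ let $Z:=\est[\R^\beta,\R^{\beta'}]$ and $m:=\abs\beta+\abs{\beta'}\le n_0$.
For unit vectors $a,a'$, the number $a^\top Za'$ is a mean of $n_0$ independent variables with subexponential norm at most $Cb$.
Bernstein's inequality~\cite[Theorem~2.8.1]{Ver} and a union bound over $\frac14$-nets of the two unit spheres, with at most $9^m$ pairs of points, give
\[
  \Prob\Big[\abs{Z-\E Z}_\op>Cb\Big(\sqrt{\tfrac{m+\tau}{n_0}}+\tfrac{m+\tau}{n_0}\Big)\Big]\le2e^{-\tau}\qquad(\tau>0).
\]
Thus $\E\abs{Z-\E Z}^2_\op\le Cb^2m/n_0$.
Both $\tilde H_{\beta,\beta'}$ and $H^0_{\beta,\beta'}$ have rank at most $r$, so
\[
  \abs{\tilde H_{\beta,\beta'}-H^0_{\beta,\beta'}}\le2\sqrt{2r}\,\abs{Z-H^0_{\beta,\beta'}}_\op
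  \le2\sqrt{2r}\,\big(\abs{Z-\E Z}_\op+\abs{(w-p_0)[\R^\beta,\R^{\beta'}]}\big).
\]
Each pair of distinct indices is separated by exactly one pair of siblings, and the numbers $m$ sum to at most $LM$.
It follows that $\E[\abs{\tilde H-H^0}^2\mid c]\le Cr(L\eta^2+\Delta^2)$.
Also $\abs{H^0-H^1}\le\sqrt2\,\Delta$.
Since each index lies in at most $L$ nodes, \eqref{eq:svd} gives
\[
  \sum_\beta\kappa_\beta^2\le2L\big(\abs{\tilde H-H^0}^2+\abs{\tilde H-H^1}^2\big).
\]

Steps 2--4 estimate at most $(L+(k+1)^2r^2)Md$ numbers.
Given the earlier batches, each of them is unbiased for the corresponding coefficient of $w$ and has variance at most $b^2/n_0\le\eta^2/(Md)$.
We apply \eqref{eq:svd} to every truncation in Steps 2 and 3, taking for $A_0$ and $A_1$ the corresponding matrices of $p_0$ and $p_1$.
The row spaces $\R^\beta$ and $V^j_\alpha$, $j\ge1$, are orthogonal to the constants.
By \eqref{eq:count} for $e=w-p_0$ and $e=w-p_1$, the squared biases therefore sum to at most $CkL\Delta^2$.
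The bias in Step 4 is at most $\Delta$.

Altogether $\E[\Xi^2\mid c]\le C\Lambda^2(\eta^2+\Delta^2)$.
We take square roots and apply Lemma~\ref{lem:bias}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The true losses are obtained by replacing the test spaces with the full spaces:
\[
  e_\beta:=\abs{p_1[\R^\beta\ominus W_\beta,\cP_{\bar\beta}]},\qquad
  e'_\alpha:=\abs{p_1[V_\alpha\ominus U_\alpha,\cP_{\bar\alpha}]}.
\]

\paragraph{Splitting the error.}
Let $p:=p_1^{\le k}$.
Let $\pi_\alpha$ and $\tilde\pi_\alpha$ act as the orthogonal projectors onto $U_\alpha$ and $V_\alpha$ in the variables $z_\alpha$, and as the identity in the other variables.
These projectors commute with truncation by total degree, because the spaces are spanned by homogeneous polynomials.
Hence $\norm{(\tilde\pi_\alpha-\pi_\alpha)p}\le e'_\alpha$, and $\tilde\pi_\alpha p=\pi_\beta\pi_{\beta'}p$ for the children $\beta,\beta'$ of $\alpha$.
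As $\pi_\beta$ and $\pi_{\beta'}$ commute,
\[
  \norm{p-\pi_\alpha p}^2=\norm{p-\tilde\pi_\alpha p}^2+\norm{(\tilde\pi_\alpha-\pi_\alpha)p}^2
  \le\norm{p-\pi_\beta p}^2+\norm{p-\pi_{\beta'}p}^2+(e'_\alpha)^2 .
\]
Nothing is lost at the leaves, and there is no truncation at the root.
By induction $\norm{p-P_Vp}^2\le\sum_\alpha(e'_\alpha)^2$.
Since $P_Vp=P_Vp_1$, we obtain
\begin{equation}\label{eq:split}
  \norm{\Pi_ku-v}_{\rho_c}=\norm{\hat u^{\le k}-\hat v}\le\norm{\hat u-p_1}+\Big(\sum_\alpha(e'_\alpha)^2\Big)^{1/2}+\Xi .
\end{equation}

\paragraph{The exceptional events.}
We use Theorem~\ref{thm:jacobian}, and its constant $\Gamma$, with the above $K$ and $R$ and with
\[
  \delta:=\frac{\varepsilon^3}{256\,kL^2},\qquad \ell:=L+\lceil\log_2(1/\eta)\rceil .
\]
The polynomial $G(x):=\E_yu_1(x+y)$ has degree at most $K$ and lies in $\cM_R$.
Its Taylor polynomial of degree $2k$ at $c$ is $p_1$.
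Define
\begin{align*}
  \Phi^\beta(x_{\bar\beta})&:=\nabla_\beta G(c_\beta,x_{\bar\beta})\in\R^\beta,\\
  \Psi^\alpha(x_{\bar\alpha})&:=\big(z_\alpha\mapsto G(c_\alpha+z_\alpha,x_{\bar\alpha})-G(c_\alpha,x_{\bar\alpha})\big)^{\le k}\in\cP^\circ_\alpha .
\end{align*}
Both are polynomial maps of degree at most $K$ whose values span at most $R$ dimensions.
Their Taylor polynomials of degree $k$, at $c_{\bar\beta}$ and $c_{\bar\alpha}$, have the coefficient matrices $p_1[\R^\beta,\cP_{\bar\beta}]$ and $p_1[\cP^\circ_\alpha,\cP_{\bar\alpha}]$.
Their Jacobians at these points are $H^1_{\beta,\bar\beta}$ and $p_1[\cP^\circ_\alpha,\R^{\bar\alpha}]$.

The map $\Phi^\beta$ depends on $c$ only through $c_\beta$, which is independent of the expansion point $c_{\bar\beta}$.
We can therefore apply Theorem~\ref{thm:jacobian} conditionally on $c_\beta$, and we call the exceptional event $\cE_\beta$.
In the same way $\Psi^\alpha$ gives an event $\cE'_\alpha$.
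These events are measurable by their explicit construction in Appendix~\ref{app:bernstein}, and they are $(\delta,2K)$-small in $\R^M$ by Fubini's theorem.
Call $\alpha$ \emph{good} if neither $\cE'_\alpha$ nor any $\cE_\beta$ with $\beta\in\sib(\alpha)$ occurs, and \emph{bad} otherwise.

\paragraph{Bad nodes.}
There may be many bad nodes, but they carry little of the norm.
We always have $(e'_\alpha)^2\le\omega_\alpha(c):=\abs{p_1[\cP^\circ_\alpha,\cP_{\bar\alpha}]}^2$.
This is a nonnegative polynomial in $c$ of degree at most $2K$.
The event that $\alpha$ is bad is a union of at most $L$ small sets.
With \eqref{eq:count} and $\E\norm{p_1}^2\le4$ we get
\[
  \E\sum_{\alpha\text{ bad}}(e'_\alpha)^2\le L\delta\sum_\alpha\E\omega_\alpha\le8kL^2\delta=\frac{\varepsilon^3}{32}.
\]
By Markov's inequality, with probability at least $1-\varepsilon/2$,
\begin{equation}\label{eq:bad}
  \sum_{\alpha\text{ bad}}(e'_\alpha)^2\le\frac{\varepsilon^2}{16}.
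\end{equation}

\paragraph{Good nodes.}
Put $\Xi':=2\Xi+\eta$ and suppose that
\begin{equation}\label{eq:event}
  \norm{\hat u-p_1}+3\sqrt L\,\Gamma^2\,\Xi'\le\varepsilon/2 .
\end{equation}
Then all $\kappa_\beta\le1$.
Outside $\cE_\beta$, Theorem~\ref{thm:jacobian} for $\Phi^\beta$, the subspace $X_\beta$ and the projector onto $\R^\beta\ominus W_\beta$ gives $e_\beta\le\Gamma(s_\beta+\kappa_\beta+2^{-\ell})$.
There are fewer than $2M$ nodes and $\sqrt{2M}\,2^{-\ell}\le\eta$, so
\[
  \sum_{\beta:\ c\notin\cE_\beta}e_\beta^2\le(\Gamma\Xi')^2 .
\]
These errors control the part of the Jacobian of $\Psi^\alpha$ that $Y_\alpha$ misses.
Its squared norm is
\[
  (\kappa'_\alpha)^2:=\abs{p_1[\cP^\circ_\alpha,\R^{\bar\alpha}\ominus Y_\alpha]}^2=\sum_{\beta\in\sib(\alpha)}\abs{p_1[\R^\beta\ominus W_\beta,\cP^\circ_\alpha]}^2 .
\]
For fixed $\beta$, the spaces $\cP^\circ_\alpha$ of the nodes $\alpha\subseteq\bar\beta$ on one level are mutually orthogonal subspaces of $\cP_{\bar\beta}$.
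Hence
\[
  \sum_{\alpha\text{ good}}(\kappa'_\alpha)^2\le L\sum_{\beta:\ c\notin\cE_\beta}e_\beta^2\le L(\Gamma\Xi')^2\le1 .
\]
For good $\alpha$, Theorem~\ref{thm:jacobian} for $\Psi^\alpha$, the subspace $Y_\alpha$ and the projector onto $V_\alpha\ominus U_\alpha$ now gives $e'_\alpha\le\Gamma(s'_\alpha+\kappa'_\alpha+2^{-\ell})$.
Therefore
\[
  \Big(\sum_{\alpha\text{ good}}(e'_\alpha)^2\Big)^{1/2}\le\Gamma\big(\Xi+\sqrt L\,\Gamma\Xi'+\eta\big)\le2\sqrt L\,\Gamma^2\,\Xi' .
\]
In view of \eqref{eq:split}, the events \eqref{eq:bad} and \eqref{eq:event} together imply $\norm{\Pi_ku-v}_{\rho_c}\le\frac34\varepsilon$.

\paragraph{The choice of $C_1$.}
By Lemmas~\ref{lem:bias} and~\ref{lem:noise}, the left side of \eqref{eq:event} has expectation at most $C\Lambda^2\Gamma^2\eta$.
Since $\log(1/\eta)\le C_1\Lambda^2$, we have $K,\ell\le CC_1\Lambda^2$ and $R\le CC_1\Lambda^3$.
Moreover $\delta^{-1}\le C\Lambda^3$ and $k/\sigma\le\Lambda$.
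None of these constants $C$ depends on $C_1$.
Using $\Lambda\ge2$, we find
\[
  \Gamma^2\eta\le\big(CC_1^3\Lambda^{11}\big)^{8k}\Lambda^{-C_1k}\le\Lambda^{(88+8\log_2(CC_1^3)-C_1)k}.
\]
For a sufficiently large absolute constant $C_1$, the expectation is thus at most $\Lambda^{-2}/4\le\varepsilon^2/4$.
Then \eqref{eq:event} holds with probability at least $1-\varepsilon/2$, and the proof is complete.\qed

\begin{remark}
The variation function enters only through its integral, the dimension of the test space, when the variances in Lemma~\ref{lem:noise} are summed.
Small singular values do no harm either.
The proof never needs a singular vector to be accurate, only that the discarded directions carry little weight.
This is why the rank may be overestimated.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have shown that, for a randomly shifted Gaussian measure, low rank alone permits efficient recovery of the low-degree part of a function.
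The three preconditions of~\cite{Tru21} concern the restricted isometry property and the quasi-optimal error bounds that follow from it.
Theorem~\ref{thm:main} does not contradict them, since it bounds an additive error and uses no such property.

For tree tensor networks, Michel and Nouy~\cite{MN} prove risk bounds in terms of the number of parameters, but these refer to a global minimizer of the empirical risk.
The efficient completion method of Cai, Li and Xia~\cite{CLX} assumes a well-conditioned target without spikes and needs at least about the square root of the number of tensor entries, which is exponential in $M$.
The principal component methods of~\cite{Nouy,HNP} choose their own structured evaluation points.
Our sweep follows their leaves-to-root scheme and the sketching method of Hur et al.~\cite{Hur}, and its grading by degree is the block-sparse format of~\cite{GST}.
Sketching succeeds when the test functions preserve the relevant subspaces, which~\cite{Hur} verifies for Markov models.
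The new point here is that suitable test functions can be computed from the data for every low-rank target.
We know of no earlier polynomial-time guarantee for this class with a number of independent samples that is nearly linear in $M$.

Randomly perturbed product measures were introduced into learning theory by Kalai, Samorodnitsky and Teng~\cite{KST}, who treat decision trees and DNF formulas.
Cornacchia, Mikulincer and Mossel~\cite{CMM} use random shifts for single-index models and juntas.
These results rest on a few large coefficients or a few relevant directions, and a tensor network need have neither.
The algebraic form of Theorem~\ref{thm:jacobian} is the Jacobian criterion, which Beecken, Mittmann and Saxena~\cite{BMS} use to reduce the number of variables in identity testing.
In the same area, Forbes, Saptharishi and Shpilka~\cite{FSS} show that a shift concentrates the rank of a tensor train on monomials in few variables.
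Both statements are exact and give no stability under sampling errors.
The rotation argument in Appendix~\ref{app:bernstein} goes back to Maurey and Pisier, and its combination with a count of zeros follows Kane~\cite{Kane}.
The second part of Theorem~\ref{thm:lower} is the classical parity argument~\cite{Kearns}, and the third adapts the Hermite ridge functions of~\cite{DLS} to a shifted measure.

Several restrictions remain.
The tree and the centre must be known, and the target must be very close to the model class.
We do not obtain an error proportional to the distance from $\cM_r$.
The cost is exponential in $k$, and the constants are far too large to predict practical sample sizes.
The form of the perturbation matters as well.
Products of $k$ factors $\sqrt2\sin(\pi x_j)$ in distinct variables are orthonormal on every translate of $[-1,1]^M$, so translating the cube is no substitute for the perturbation in Example~\ref{ex:uniform}.
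Finally, our computational lower bounds hold only for correlation algorithms, and the convergence of the alternating schemes in~\cite{Tru21} is not settled here.

\appendix

\section{Proof of Proposition~\ref{prop:bernstein}}\label{app:bernstein}

We use the inequality of Carbery and Wright~\cite[Theorem~8]{CW} in the following form.
A real polynomial $p\ne0$ of degree at most $n$ in a Gaussian vector of any dimension satisfies
\begin{equation}\label{eq:cw}
  \Prob[\abs p\le a]\le Cn\,(a/\E\abs p)^{1/n}\qquad(a>0).
\end{equation}

Let $\xi$ be an independent copy of $c$ and consider the ellipse $x(\theta):=c\cos\theta+\xi\sin\theta$.
With $s=\tan(\theta/2)$ it becomes
\[
  \tilde x(s)=c+\frac{2s}{1+s^2}(\xi-sc).
\]
The real polynomial $\tilde\psi(s):=(1+s^2)^D\psi(\tilde x(s))$ has no real zeros.
It has degree exactly $2D$, with leading coefficient $\psi(-c)$.
Put $h:=\delta/(12D^2)$ and define
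\[
  \cB:=\{(c,\xi):\tilde\psi\text{ has a complex zero of modulus less than }h\},\qquad
  \cE:=\big\{c:\Prob_\xi[(c,\xi)\in\cB]>\tfrac12\big\}.
\]
The condition defining $\cB$ is open in $c$, $\xi$ and the coefficients of $\psi$.
Hence $\cE$ is a Borel set, also jointly in any parameters on which $\psi$ depends continuously.

\paragraph{The set $\cE$ is small.}
For fixed $(c,\xi)$, the function $\psi(x(\theta))$ is a Laurent polynomial in $\zeta=e^{i\theta}$ with at most $2D$ zeros in $\mathbb C\setminus\{0\}$.
The two parameters are related by $\zeta=(1+is)/(1-is)$, and $\abs s<h$ implies $\abs{\arg\zeta}\le2\arcsin h\le\pi h$.
The pair $(x(\theta_0),x'(\theta_0))$ generates the curve $\theta\mapsto x(\theta_0+\theta)$.
It can thus belong to $\cB$ only if $\theta_0$ lies within $\pi h$ of the argument of one of the zeros.
Such $\theta_0$ make up a fraction at most $2Dh$ of the circle.

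Let $\omega\ge0$ be a polynomial of degree at most $D$.
Then $\omega(x(\theta))$ is a nonnegative trigonometric polynomial of degree at most $D$.
Each of its Fourier coefficients is bounded by its mean, so its maximum is at most $2D+1\le3D$ times its mean.
Since $(x(\theta),x'(\theta))$ has the law of $(c,\xi)$ for every $\theta$,
\[
  \E[\omega(c)\one_\cB(c,\xi)]=\E\frac1{2\pi}\int_0^{2\pi}\omega(x(\theta))\one_\cB(x(\theta),x'(\theta))\,d\theta\le6D^2h\,\E\omega(c).
\]
It follows that $\E[\omega(c)\one_\cE(c)]\le12D^2h\,\E\omega(c)=\delta\,\E\omega(c)$.

\paragraph{Derivatives along the ellipse.}
Let $(c,\xi)\notin\cB$ and $g(s):=f(\tilde x(s))$.
Then $\tilde\psi g$ is a polynomial of degree at most $2D$.
Let $a_1,\dots,a_D$ be the zeros of $\tilde\psi$ in the upper half-plane, with multiplicity.
The function $g(s)\prod_l(s-a_l)/(s-\bar a_l)$ is holomorphic and bounded in this half-plane and has norm at most one on the real line.
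By the maximum principle,
\[
  \abs{g(s)}\le\prod_{l=1}^D\frac{\abs{s-\bar a_l}}{\abs{s-a_l}}\le\Big(\frac{4D+1}{4D-1}\Big)^D\le2
  \qquad\text{if }\operatorname{Im}s\ge0\text{ and }\abs s\le\frac h{4D}.
\]
By conjugation, $\abs g\le2$ on the lower half of this disc as well.
Cauchy's estimate shows that the Taylor coefficients $g_j$ of $g$ at zero satisfy
\begin{equation}\label{eq:gj}
  \abs{g_j}\le2(4D/h)^j=2(48D^3/\delta)^j .
\end{equation}

\paragraph{From random directions to the Fischer norm.}
Fix $c\notin\cE$, so that \eqref{eq:gj} holds with probability at least $\frac12$ over $\xi$.
For small $s$,
\[
  g(s)=\sum_l\Big(\frac{2s}{1+s^2}\Big)^lf_l(\xi-sc).
\]
Hence $g_j$ is a polynomial in $\xi$ of degree at most $j$ whose homogeneous part of degree $j$ is $2^jf_j(\xi)$.
Write $\xi=\sigma y$ with a standard Gaussian vector $y$.
The Hermite component of degree $j$ of $g_j$ is then $(2\sigma)^jf_j^\sharp(y)$, so that $(2\sigma)^{2j}\norm{f_j}^2\le\E_\xi\abs{g_j}^2$.
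On the other hand, \eqref{eq:cw} for $p=\abs{g_j}^2$ and \eqref{eq:gj} give
\[
  \E_\xi\abs{g_j}^2\le(Cj)^{2j}\cdot4\,(48D^3/\delta)^{2j}.
\]
These two inequalities prove the proposition.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In each part we choose the target at random, independently of $c$, and average.

\paragraph{Proof of 1.}
Let $u(x)=\theta\cdot x$ with $\theta$ uniform on the sphere of radius $1/\sqrt2$.
Then $u\in\cM_{2,1}$.
Let $\theta^\perp$ be the component of $\theta$ orthogonal to all sample points.
These span at most $M/2$ dimensions, so $\abs{\theta^\perp}\ge\frac12$ with probability at least $\frac12$.
The reflection $\theta\mapsto\theta-2\theta^\perp$ preserves the law of $\theta$ and the data, and it changes $u$ by at least $2\abs{\theta^\perp}$ in $L^2(\rho_c)$.
The error is at least $\abs{\theta^\perp}$ for one of the two targets, which proves the claim.

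\paragraph{Proof of 2.}
The functions $u_S=\prod_{j\in S}x_j$ with $\abs S=k$ are orthonormal and lie in $\cM_{1,k}$.
Fix the randomness of the algorithm and answer every query with zero.
By Bessel's inequality, these answers are admissible for all but at most $q\tau^{-2}$ sets $S$.
The output is within $\frac12$ of at most one $u_S$.
The algorithm thus succeeds on at most $q\tau^{-2}+1$ of these targets, while on average it must succeed on half of them.

\paragraph{Proof of 3.}
Let $B$ be the power of two with $8/\varepsilon\le B<16/\varepsilon$.
One level of $T$ splits the variables into $B$ blocks of size $m=M/B\ge2k\varepsilon^{-4}$.
For each block $l$ let $\theta_l$ be an independent uniform unit vector supported on this block, and put
\[
  f_l(x):=h_k(\theta_l\cdot x),\qquad a_l:=\theta_l\cdot c,\qquad h_k=\He_k/\sqrt{k!}.
\]
The $a_l$ are independent with law $\mathcal N(0,\sigma^2)$, and
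\begin{equation}\label{eq:ridge}
  f_l(c+y)=\sum_{j=0}^k\binom kj^{1/2}\frac{a_l^{k-j}}{\sqrt{(k-j)!}}\,h_j(\theta_l\cdot y).
\end{equation}
Hence $\norm{f_l}_{\rho_c}\ge1$.
Since $\E a_l^{2i}\le2^ii!$, we also have $\norm{f_l}_\rho^2\le3^k$.
The mean $\mu:=\int f_l\,d\rho$ does not depend on $\theta_l$.
Define
\[
  u:=\gamma\sum_{l=1}^B(f_l-\mu),\qquad\gamma:=(3^kB)^{-1/2}\ge2\varepsilon .
\]
Then $\norm u_\rho\le1$.
The rank of $u$ is at most $k+1$ at nodes inside a block and at most $2$ at unions of blocks, so $u\in\cM_{k+1,k}$.

Call block $l$ \emph{hidden} if $\abs{a_l}\le\varepsilon$.
This has probability at least $\varepsilon/2$, so the probability that no block is hidden is at most $e^{-4}$.
Fix $c$ and let $F:=f_l\one_{\{l\text{ hidden}\}}$, a random element of $L^2(\rho_c)$.
Let $F'$ be an independent copy, built from a vector $\theta'_l$.
By \eqref{eq:ridge},
\[
  \abs{\inner{F,F'}_{\rho_c}}\le(\varepsilon^2+\abs{\theta_l\cdot\theta'_l})^k .
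\]
Since $\E(\theta_l\cdot\theta'_l)^{2k}\le(2k/m)^k\le\varepsilon^{4k}$, Minkowski's inequality gives $\E\inner{F,F'}_{\rho_c}^2\le(2\varepsilon^2)^{2k}$.
The left side is the squared Hilbert--Schmidt norm of $\E[F\otimes F]$.
Consequently
\begin{equation}\label{eq:hidden}
  \E\inner{F,\varphi}_{\rho_c}^2\le(2\varepsilon^2)^k
\end{equation}
for every $\varphi$ with $\norm\varphi_{\rho_c}\le1$ that is independent of $\theta_l$ given $c$.

For each $l$, run the algorithm with the exact answers for $u-\gamma f_l$, and call the output $v_l$.
This run does not depend on $\theta_l$.
By \eqref{eq:hidden} and Markov's inequality, the probability that $l$ is hidden and that some answer is not admissible for $u$ is at most $q\tau^{-2}\gamma^2(2\varepsilon^2)^k$.

The function $g_l:=v_l-(u-\gamma f_l)$ does not depend on $\theta_l$ either.
If $\norm{u-v_l}_{\rho_c}\le\varepsilon$, then $f_l$ is within $\frac12$ of $g_l/\gamma$.
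As $\norm{f_l}_{\rho_c}\ge1$, this forces $g_l\ne0$ and $\inner{f_l,g_l}_{\rho_c}^2\ge\frac34\norm{g_l}_{\rho_c}^2$.
By \eqref{eq:hidden}, the probability that this happens while $l$ is hidden is at most $\frac43(2\varepsilon^2)^k$.

If some block is hidden and neither of these two events occurs for it, then there are admissible answers on which the algorithm fails.
Summing over $l$, we obtain
\[
  \tfrac12\le e^{-4}+Bq\tau^{-2}\gamma^2(2\varepsilon^2)^k+\tfrac43B(2\varepsilon^2)^k\le e^{-4}+q\tau^{-2}\varepsilon^{2k}+43\varepsilon .
\]
Since $\varepsilon\le1/300$, it follows that $q\tau^{-2}\varepsilon^{2k}\ge\frac14$.\qed

\end{document}
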